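# Sensitivity and the Hardness of Entry Regulation in Markov-Perfect Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbring, Campbell, and Yang (2026) compute the essentially unique natural equilibrium of a duopoly game with entry, exit, and technological progress, and use it to search for a good entry fee. This paper determines how stable that equilibrium is under their assumptions. We prove their conjecture that it converges as entry costs vanish uniformly, and we find the worst-case rate: a multiple of the cost shocks' concentration function, composed once per technology type. We then fix any discount factor and one-step advancement probability in $(0,1)$ and any atomless continuation cost with a finite mean. For suitable demand processes, profits, and entry costs, surplus under their regulatory scheme swings between almost none and almost all of the planner's as the fee rises, and the number of swings is exponential in the number of types. Deciding whether some fee attains almost all of the planner's surplus, or every fee attains almost none, is NP-hard.

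## 1 Introduction

This paper asks how much a unique, easily computed equilibrium can do for policy analysis. Abbring, Campbell, and Yang (2026; henceforth "ACY") study a duopoly in which firms enter, climb through $\check k$ technology types, and exit. With positive entry costs, the game has an essentially unique natural equilibrium, which their Fake Backward Induction (FBI) computes. They leave two questions open. They conjecture that this equilibrium converges as entry costs vanish. They also find an example in which the best of 61 constant entry fees delivers 98 percent of a planner's surplus, and they ask how widely such gains are available.

We prove the conjecture for uniformly vanishing entry costs and show how slow the convergence can be. Let $\omega(t)$ be the largest probability with which a cost shock falls in an interval of length $t$. A small fee $\delta$ moves equilibrium values by at most the result of applying $t\mapsto t+\text{const}\cdot\omega(t)$ to $\delta$ a total of $\check k$ times (Theorem 1). An example shows that all $\check k$ applications are needed (Theorem 2). With uniform shocks, sensitivity can grow exponentially in $\check k$. With an unbounded density, a fee of order $2^{-2^{\check k}}$ can change an entry probability by one quarter.

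We then show that the second question is intractable in general. Keep ACY's regulatory scheme, along with their example's discount factor, advancement probability, and Pareto continuation costs. With suitable demand processes, profits, and entry costs, surplus swings between almost none and almost all of the planner's $2^{\Omega(\check k)}$ times over a fixed range of fees (Theorem 3). It is NP-hard to tell a market in which some fee is nearly first best from one in which every fee is nearly useless (Theorem 4). With bounded shock densities and profits, a grid of $2^{O(\check k)}$ fees always suffices to come within a fixed amount of the best surplus. Under the Exponential Time Hypothesis, no algorithm achieves subexponential dependence on $\check k$.

One mechanism drives these lower bounds. A small change in a laggard's value changes its exit probability. The laggard is indifferent at the margin, but its rival gains or loses a monopoly. That larger change reaches a laggard one rung lower, which might overtake its own rival and become the leader in question. Each of FBI's operators is a contraction, but passing from one to the next can magnify a disturbance.

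Our analysis takes ACY's existence and uniqueness theorems as given. These build on Abbring, Campbell, Tilly, and Yang (2018) and on Cabral's (1993) refinement. Doraszelski and Escobar (2010) show that Markov-perfect equilibria are generically stable under small payoff perturbations. We quantify how small the perturbations must be in ACY's game. Blevins and Jeong (2026) give conditions under which the entire equilibrium system of a continuous-time game is a contraction. Dana and Montrucchio (1986) construct duopolies with complicated time paths, whereas the complexity here lies in comparative statics. Daskalakis, Golowich, and Zhang (2023) show that finding a stationary equilibrium of a general stochastic game is hard. In our examples, ordinary backward induction finds it.

We borrow several devices. Repeated folding of an interval produces exponentially many oscillations in Telgarsky (2016). Sugishita and Carvalho (2025) encode a truth assignment in one number to prove that bilevel linear programming with a single upper-level variable is NP-hard. Our welfare losses come from preemption, as in Fudenberg and Tirole (1985), with market sizes weighted as in the equal-revenue distribution of pricing theory. Our contribution is to build such objects from the entry and exit of two symmetric firms within ACY's monotonicity assumptions.

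Section 2 reviews the game. Section 3 bounds its equilibrium's sensitivity from above and below. Section 4 treats the choice of an entry fee, and Section 5 concludes. Proofs of Proposition 1 and the lemmas are in the Appendix.

## 2 The Duopoly Game

At most two firms are active. A firm has a type $k\in\{1,\dots,\check k\}$, and $x$ denotes its rival's type, with $x=0$ for a monopolist. A duopolist is a *leader* if $k>x$ and a *laggard* if $k<x$. The exogenous state is $Y=(C,Z)$. The *persistent state* $C$ is a Markov chain on a finite set $\mathcal C$, and the shock $Z$ is i.i.d. and independent of that chain. Each period has four stages.

1. The state $y=(c,z)$ is drawn, and survivors' types move independently according to a transition matrix $\Pi$.
2. Firms earn $\pi(k,x,y)\in[0,\check\pi]$.
3. Short-lived potential entrants decide in turn whether to fill vacant slots, until one declines. An entrant pays $\varphi(x,y)\ge0$ and has type 1.
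4. All active firms simultaneously choose between exiting for a payoff of zero and paying $\kappa(y)\ge0$ to continue.

Firms discount with $\beta\in(0,1)$. Every game below satisfies ACY's assumptions: profits weakly rise in $k$ and weakly fall in $x$; entry costs weakly rise in $x$; $\Pi$ is upper triangular and stochastically monotone; and $\kappa(c,Z)$ and $\kappa(c,Z)+\varphi(x,(c,Z))$ have no atoms.

A symmetric Markov-perfect equilibrium is *natural* if a leader survives for sure whenever its rival survives with positive probability. ACY's Theorem 1 states that FBI computes a natural equilibrium. Their Theorem 2 states that, if entry costs are strictly positive, every natural equilibrium has the same post-survival values and almost surely the same strategy. "The equilibrium" means the one FBI computes.

Let $v(k,x,c)$ be a firm's equilibrium value after stage 4. Let $u(k,x,c)$ be its value between stages 2 and 3, averaged over $Z$. Abbreviate $\kappa=\kappa(c,Z)$ and $\varphi_k=\varphi(k,(c,Z))$, and mark next period's variables with primes. FBI's equations are

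$$v(k,x,c)=\beta\,\mathbb E\big[\pi(K',X',Y')+u(K',X',C')\mid k,x,c\big],\tag{1}$$

where $X'=0$ if $x=0$, and

$$u(k,x,c)=\mathbb E\big[I\,(v(k,\max\{x,1\},c)-\kappa)^++(1-I)\,(v(k,0,c)-\kappa)^+\big],\tag{2}$$

where

$$I=\begin{cases}1&\text{if }k\le x,\\ \mathbb 1\{\kappa<v(x,k,c)\}&\text{if }0<x<k,\\ \mathbb 1\{\kappa+\varphi_k<v(1,k,c)\}&\text{if }x=0.\end{cases}$$

All values lie in $[0,\check v]$, with $\check v=\check\pi/(1-\beta)$.

The equilibrium strategy is as follows. A laggard or monopolist survives if and only if $\kappa<v(k,x,c)$. A leader compares $\kappa$ with $v(k,x,c)$ if its rival survives and with $v(k,0,c)$ otherwise. Two type $k$ firms both survive if $\kappa<v(k,k,c)$. If $v(k,k,c)\le\kappa<v(k,0,c)$, each survives with probability $(v(k,0,c)-\kappa)/(v(k,0,c)-v(k,k,c))$. Otherwise both exit. A firm enters against a type $k$ incumbent if and only if $\kappa+\varphi_k<v(1,k,c)$. The first entrant into an empty market compares $\kappa+\varphi_0$ with $v(1,1,c)$ if a second would follow and with $v(1,0,c)$ otherwise.

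Our examples use the technology process from ACY's application.

**Definition 1.** In a *ladder game*, a firm below type $\check k$ advances one type with probability $p\in(0,1)$ and otherwise keeps its type, and $\kappa$ does not depend on $c$.

We write $r=p(1-p)$ for the probability that a given duopolist advances while its rival does not, when both are below $\check k$. Each example has an absorbing state $\dagger$. Unassigned transition probability goes to $\dagger$, and unspecified profits are zero.

## 3 Equilibrium Sensitivity

### 3.1 An Upper Bound

Define the *concentration function* $\omega(t)$ as the supremum of the probability that $\kappa$ or $\kappa+\varphi_x$ lies in an interval of length $t$. The supremum is over the choice of variable, the interval, $c$, and $x$. This function is nondecreasing and subadditive. Because there are no atoms, $\omega(t)\to0$ as $t\to0$. Set

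$$\Psi(t)=t+\frac{2\check v}{1-\beta}\,\omega(t).$$

Superscripts on functions denote composition, and $\Delta$ denotes the change in a quantity between two games.

**Theorem 1 (Stability).** *Consider a game with concentration function $\omega$. Change its entry costs by at most $\delta$ and its profits by at most $(1-\beta)\delta$, keeping ACY's assumptions and the bound $\check\pi$. Then*

$$\max_{k,x,c}|\Delta v(k,x,c)|\le\Psi^{\check k}(\delta).$$

*In particular, as entry costs converge uniformly to zero, equilibrium values converge to those FBI computes at zero entry costs, and the strategy converges almost surely.*

*Proof.* Let $D_h$ be the maximum of $\delta$ and all $|\Delta v(k,x,c)|$ and $|\Delta u(k,x,c)|$ with $\max\{k,x\}\ge h$. Then $D_{\check k+1}=\delta$. It suffices to show that $D_h\le\Psi(D)$, where $D=D_{h+1}$.

Let $e=\max_{l\le h,\,c}|\Delta v(l,h,c)|$. The pair $(l,h)$ leads either to a pair with a type above $h$ or to some $(i,h)$ with $i\le h$. So (1) and (2) give $e\le(1-\beta)\delta+\beta\max\{D,e\}$, and hence $e\le D$.

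Now let $m=\max\{D,\max_{x<h,\,c}|\Delta v(h,x,c)|\}$. Take $k=h$ and $x<h$ in (2). The value inside $I$ changes by at most $e\le D$, and the entry cost by at most $\delta\le D$. Thus $I$ changes only if the original game's $\kappa$, or $\kappa+\varphi_h$ when $x=0$, lies in a fixed interval of length $2D$. Therefore

$$|\Delta u(h,x,c)|\le m+2\check v\,\omega(D).$$

All other pairs that can follow $(h,x)$ have $|\Delta u|\le D$. Equation (1) gives $m\le(1-\beta)D+\beta(m+2\check v\omega(D))$, so $D_h\le m+2\check v\omega(D)\le\Psi(D)$.

Finally, $\Psi^{\check k}(\delta)\to0$ as $\delta\to0$. When the limiting entry costs are zero, Section 2's decision rules converge wherever $\kappa$ differs from the finitely many limiting values $v(k,x,c)$. This happens with probability one. ∎

### 3.2 A Matching Example

**Theorem 2 (Sharpness).** *Fix $\beta,p\in(0,1)$. There are constants $\lambda>0$ and $\check\pi$ with the following property. Let $\check k\ge3$, and let $\chi:[0,\infty)\to[0,1]$ be continuous, concave, and nondecreasing, with $\chi(0)=0$ and $\chi(\lambda)=1$. Put $\psi=\lambda\chi$. There is a ladder game with $\check k$ types, $3\check k+1$ persistent states, profits at most $\check\pi$, zero entry costs, and $\chi/2\le\omega\le\chi$, in which every entry fee $\delta\in[0,\lambda]$ gives*

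$$\max_{k,x,c}|\Delta v(k,x,c)|\ge\psi^{\check k}(\delta).$$

*The fee also changes one entry probability by at least $\psi^{\check k}(\delta)/(2\lambda)$.*

In this game, both $\Psi$ and $\psi$ are within constant factors of $\omega$ on $[0,\lambda]$. Two cases illustrate the result.

- If $\chi(t)=\min\{1,\rho t\}$ with $\rho\ge1/\lambda$, shocks are uniform and the lower bound is $\min\{\lambda,(\lambda\rho)^{\check k}\delta\}$. Theorem 1's upper bound is $(\text{const}\cdot\rho)^{\check k}\delta$.
- If $\chi(t)=\min\{1,\sqrt{t/\lambda}\}$, the fee $\lambda2^{-2^{\check k}}$ changes an entry probability by at least $1/4$.

Values at fee $\delta$ satisfy the zero-fee equations up to a residual of $\check v\omega(\delta)$. In the worst case, then, a tolerance on residuals certifies accuracy only if it shrinks exponentially in $\check k$ in the first case, and doubly exponentially in the second.

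We prove Theorem 2 in three steps. Write $n=\check k$, $w=(1-p)/4$, and $\lambda=\beta^3r^2w/16$. Let $M$ be sufficiently large, depending only on $\beta$ and $p$.

**Step 1: The game.** Let $\Pr[\kappa\le1+t]=\frac12+\frac12\operatorname{sgn}(t)\chi(|t|)$. Then $\kappa\in[1-\lambda,1+\lambda]$ and $\mathbb E\kappa=1$. Concavity of $\chi$ gives $\chi/2\le\omega\le\chi$. The persistent state moves as follows.

- State $o$ leads to $c_0$.
- For $0\le j\le n-2$, state $c_j$ leads to $d_j$ with probability $1/2$ and to $c'_{j+1}$ with probability $w/M$. Here $c_1'$ is another name for $c_1$.
- For $2\le j\le n-1$, state $c'_j$ leads to $c_j$.
- State $c_{n-1}$ leads to $c_n$, which leads to $d_n$.

Let $l_j=\max\{j,1\}$. Profits are

$$\pi=\begin{cases}3/\beta&\text{in }c_j,\ 2\le j\le n-1,\\ (2/\beta)\big(b_j\mathbb 1\{k>l_j\}+M\mathbb 1\{x=0\}\big)&\text{in }d_j,\ 0\le j\le n-2,\\ (1/\beta)\big(1+M\mathbb 1\{x=0\}\big)&\text{in }d_n,\end{cases}$$

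where $b_j\in[0,1/p]$. For $j\le n-2$, equation (1) becomes

$$v(k,x,c_j)=b_j\Pr[K'>l_j\mid k]+M\mathbb 1\{x=0\}+R_j(k,x),\tag{3}$$

with $R_j(k,x)=(\beta w/M)\,\mathbb E\,u(K',X',c'_{j+1})$. If $M\ge4+1/p$, backward induction bounds all values by $2M$, so $0\le R_j\le2w$.

Call $(l_j,j+1)$ the *pivotal pair* in $c_j$, and let $V_j=v(l_j,j+1,c_j)$. Choose $b_{n-2},\dots,b_0$ in turn so that $V_j=1$ at fee zero. This requires $pb_j=1-R_j(l_j,j+1)$, so $(1-2w)/p\le b_j\le1/p$.

**Step 2: Amplification.** The first lemma isolates the decisions that respond to the fee.

**Lemma 1.** *For all $\delta\in[0,\lambda]$:*

1. *For $1\le j\le n-2$, $R_j(k,x)=(\beta w/M)\big(2+\beta\,\mathbb E\,u(K'',X'',c_{j+1})\big)$. The types $(K'',X'')$ two periods ahead have $X''\ge1$, and their distribution does not depend on $\delta$.*
2. *In $c_{n-1}$, a leader has $u=\beta M(1+\chi(\delta))/2-1$. Any other duopolist's $u$ does not depend on $\delta$.*
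3. *For $j\le n-2$, $v(k,x,c_j)>1+\lambda$ if $k>l_j$. Every nonpivotal laggard with $k\le l_j$ has $v(k,x,c_j)<1-\lambda$.*

Let $\Delta$ compare fee $\delta$ with fee zero. Set $q_{n-1}=\chi(\delta)$, and $q_j=\chi(|\Delta V_j|)$ for $1\le j\le n-2$. The pivotal laggard's exit probability in $c_j$ changes by $q_j/2$.

**Lemma 2.** *For $0\le j\le n-2$, $|\Delta V_j|\ge2\lambda q_{j+1}$.*

Thus $\lambda q_j\ge\psi(\lambda q_{j+1})$ for $1\le j\le n-2$. Since $\psi(t)\ge t$ on $[0,\lambda]$, it follows that $\lambda q_1\ge\psi^{n-1}(\delta)\ge\delta$.

**Step 3: The last entry decision.** In $c_0$, entry against a type 1 incumbent has probability $E=\Pr[\kappa<V_0-\delta]$. Lemma 2 gives $|V_0-\delta-1|\ge\lambda q_1$, so

$$|\Delta E|\ge\chi(\lambda q_1)/2\ge\psi^n(\delta)/(2\lambda).$$

By (2) and Lemma 1,

$$u(1,0,c_0)=EV_0+(1-E)v(1,0,c_0)-1,\qquad u(2,0,c_0)=v(2,0,c_0)-1.$$

Also $v(1,0,c_0)-V_0\ge M-1$ by (3). With $D=\max|\Delta v|$, equation (1) yields

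$$D\ge|\Delta v(1,0,o)|\ge\beta(1-p)(M-1)|\Delta E|-D.$$

For large $M$, this gives $D\ge|\Delta E|\ge\psi^n(\delta)$, which proves Theorem 2. ∎

## 4 Regulation with Entry Fees

### 4.1 The Regulator's Problem

ACY's regulator pays each firm its contribution to current gross surplus. If $\pi^\varsigma(k,x,y)$ is that surplus, symmetric in the two firms and zero in an empty market, then

$$\pi(k,x,y)=\pi^\varsigma(k,x,y)-\pi^\varsigma(x,0,y).$$

An entrant pays a resource cost $\varphi^\varsigma(y)$ and a constant fee $f\ge0$, which is rebated to customers. We call this a *regulated game*.

The market starts empty in a given persistent state. Let $S(f)$ be the equilibrium's expected discounted gross surplus, less continuation costs and the resource costs of entry. Let $S^*$ be the maximum of the same objective for a planner who controls entry and exit.

Theorem 1 implies that a sufficiently fine grid finds a good fee.

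**Proposition 1.** *Suppose that $\omega(t)\le\rho t$, and let $\Lambda=(1+2\rho\check v/(1-\beta))^{\check k}$. If two regulated games differ only by at most $\delta$ in the fee and $(1-\beta)\delta$ in profits, their surpluses differ by at most $B\Lambda\delta$. The constant $B$ depends only on $\beta$, $\rho$, and their common profit bound $\check\pi$.*

No firm enters when $f\ge\check v$. Hence a grid of $O(\Lambda/\varepsilon)$ fees contains one within $\varepsilon$ of the best. The next two theorems show that the exponential factor $\Lambda$ is not an artifact of the proof.

For both, fix $\beta,p\in(0,1)$, an atomless distribution of $\kappa$ with finite mean $\mu$, and $\eta\in(0,1/2)$. Constants may depend on these choices. The games we construct have $S^*\ge1$ and strictly positive entry costs, so every fee has an essentially unique equilibrium. Their profits, entry costs, and persistent-state transition probabilities come from one fixed finite set of rational numbers. No persistent state other than $\dagger$ can recur.

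**Theorem 3 (Oscillating Surplus).** *There is a constant $\check f$ such that, for every $n\ge1$, some regulated ladder game with $O(n)$ types and $O(n)$ persistent states has fees*

$$0\le f_0<f_1<\dots<f_{2^n}\le\check f$$

*at which $S(f_i)/S^*$ alternates between being at most $\eta$ and at least $1-\eta$.*

**Theorem 4 (Hardness).** *It is NP-hard to distinguish regulated ladder games in which $S(f)\ge(1-\eta)S^*$ for some $f\in[0,\check f]$ from those in which $S(f)\le\eta S^*$ for all $f\ge0$. Under the Exponential Time Hypothesis, no algorithm distinguishes them in time $2^{o(\check k)}|\mathcal C|^{O(1)}$.*

That hypothesis (Impagliazzo and Paturi, 2001) implies that satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$.

### 4.2 The Construction

We build a circuit that reads a truth assignment from one number, implement it with exit probabilities, and let its output determine surplus. Define

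$$\bar F(t)=\Pr[\kappa\ge t],\qquad\theta=\beta^3r^2/2,\qquad\sigma(t)=\bar F(\theta t).$$

The function $\sigma$ is continuous and nonincreasing, with $\sigma(0)=1$. The finite mean gives $t\sigma(t)\to0$ as $t\to\infty$.

**Step 1: Logic gates.** A *network* is a finite directed acyclic graph with one source $g_0$. Every other node $g$ has at most three inputs $i$, with positive rational weights $w_{gi}$. An *$\varepsilon$-solution* assigns each node a signal $s_g\in[0,1]$ such that

$$\Big|s_g-\sigma\Big(\sum_iw_{gi}s_i\Big)\Big|\le\varepsilon\qquad\text{for all }g\ne g_0.$$

**Lemma 3.** *There is an integer $L\ge2$ such that, for all rational $a,\xi>0$, there are an $\varepsilon>0$ and a chain of nodes with the following property. In every $\varepsilon$-solution, the chain's last signal is at least $1/2$ if its inputs sum to at most $a$, and at most $\xi$ if they sum to at least $La$.*

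Set $a_i=L^{i-5}/2$ for $i=1,\dots,5$. Take a rational $\xi\in(0,a_1/3]$, to be fixed in Step 4. Call a signal *high* if it is at least $1/2$ and *low* if it is at most $\xi$. For $i\le4$, let $N_i$ be Lemma 3's chain for $a=a_i$. Its output is high for inputs up to $a_i$ and low for inputs from $a_{i+1}$ upward. Fix an $\varepsilon$ that works for all four chains.

Applied to the sum of at most three signals, $N_4$ is a NOR gate. Its output is high if all inputs are low, and low if any input is high, whatever the others are. We form NOT, OR, and AND from it in the usual way.

**Step 2: Reading bits from the fee.** A *splitter* takes a signal $s$ and produces three:

$$s^+=N_2(s),\qquad s^-=\text{NOT }N_3(s),\qquad s'=N_1(s)\text{ OR }\big(\text{NOT }N_4(s)\big).$$

Place $n$ splitters in sequence. The first reads the source, and each later one reads its predecessor's $s'$. Denote the outputs of splitter $i$ by $s_i^+$, $s_i^-$, and $s_i'$.

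**Lemma 4.** *Suppose that signals are continuous in $f\ge0$ and form an $\varepsilon$-solution at each $f$, with $s_{g_0}(0)\ge1/2$ and $s_{g_0}(\check f)\le a_1$.*

1. *For every $f$ and $i$, at least one of $s_i^+$ and $s_i^-$ is low.*
2. *There are $2^n$ disjoint intervals in $[0,\check f]$, one for each choice of $s_i^+$ or $s_i^-$ for every $i$. Throughout each interval the chosen signals are high. Within each, $s_n'$ takes both a low and a high value.*

**Step 3: Signals as exit probabilities.** Let $\kappa_0>0$ be a median of $\kappa$. Choose, in this order, positive integers $w_0$ and $b$ and a rational $\gamma\in(0,1)$ with

$$\bar F(\beta^4r^2w_0/4)\le a_1,\qquad w_0\bar F(\beta b-1)\le\kappa_0/2,\qquad\gamma b\le\kappa_0.\tag{4}$$

Set $\check f=b$. These choices do not depend on $\xi$. Let $W\ge w_0$ bound the total input weight of every node in Step 1's gates, and let $M$ be a large integer.

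Given a network built from these gates, create two persistent states, $g$ and $\hat g$, for each node. Add states $d,e_1,e_2,e_3,e_4$. Transitions are as follows.

- State $\hat g$ leads to $g$.
- State $g$ leads to $d$ with probability $1/2$, and to $\hat\imath$ with probability $w_{gi}/M$ for each input $i$.
- The source $g_0$ also leads to $e_1$ with probability $w_0/M$.
- State $e_1$ leads to $e_2$. State $e_2$ leads to $e_3$ with probability $\gamma$. State $e_3$ leads to $e_4$.

In $d$, a monopolist earns $M$ and a duopolist nothing. In $e_4$, a monopolist earns $M/\gamma$ and a duopolist $b$. These are contributions to surplus if gross surplus is the monopoly profit with one firm, and the monopoly profit plus one duopolist's profit with two. Entry has resource cost 1 in $e_3$. In the other states it has a *prohibitive* cost, an integer above the completed game's $\check v$.

Let $T(c)$ be the largest number of transitions from $c$ to $\dagger$. Set $\check k=2+\max_cT(c)$, including the states that Step 4 adds. Only triples with $\max\{k,x\}+T(c)\le\check k$ matter below. From these, the top of the ladder never constrains a firm before $\dagger$.

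Induction on $T(c)$ shows that, in the states above, a duopolist's values then depend on types only through its *lead* $\ell=k-x$, and a monopolist's do not depend on its type. Entry does not disturb this: it occurs only in $e_3$, where every duopolist has $v=\beta b$. We write $v(\ell,c)$ and $u(\ell,c)$, with $\ell=\infty$ for a monopolist. Define

$$s_g(f)=\bar F\big(v(-1,g)\big),$$

the probability that a firm one rung behind exits in state $g$.

**Lemma 5.** *For all $M$ above a bound that does not depend on the network, these signals satisfy Lemma 4's hypotheses. Moreover, all values in state $g$ are at most $M$, and*

$$u(\ell,g)\le W\ \text{ for }\ell\le0,\qquad-\mu\le u(1,g)-\beta Ms_g/2\le W.\tag{5}$$

**Step 4: From one signal to surplus.** Choose a positive integer $w^*$ with $\bar F(\beta^2rw^*/8-1-\check f)\le1/2$. Set $\xi=\min\{a_1/3,1/(2w^*)\}$. This determines the gates, $\varepsilon$, and $W$. Fix $M$ as in Lemma 5, with $M\ge2w^*W$ and $\beta M\ge8\mu$.

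Let $\nu=\min\{\eta,1-p\}/8$, and take integers $J\ge1/\nu$ and $\Gamma\ge4/(\beta\nu)$. For a large integer $P$, put $P_j=P\Gamma^j$ and $A_j=\beta^2P_j/2$, for $j=1,\dots,J$. Designate an output node $g^*$, and add these states.

- The initial state $o$ has prohibitive entry costs. It leads to one of $o_1,\dots,o_J$, with probabilities proportional to $\Gamma^{-j}$.
- In $o_j$, entry has a rational resource cost in $[(1-2\nu)A_j,(1-\nu)A_j]$. This state leads to $o_j'$.
- In $o_j'$, entry has resource cost 1. This state leads to $d_j$ with probability $1/2$ and to $g^*$ with probability $w^*/M$.
- In $d_j$, a monopolist earns $P_j$, a duopolist earns nothing, and entry costs are prohibitive.

Serving $d_j$ is worth $A_j$ as of $o_j$. The planner waits and enters cheaply in $o_j'$. A firm may instead dissipate almost all of $A_j$ by entering early, but only if no rival will follow it. The output signal decides whether one will.

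**Lemma 6.** *For all $P$ above a bound that does not depend on the network, $S^*\ge1$ and:*

1. *If $f\le\check f$ and $s_{g^*}(f)$ is high, then $S(f)\ge(1-\eta)S^*$.*
2. *If $f\ge0$ and $s_{g^*}(f)$ is low, then $S(f)\le\eta S^*$.*

Every constant is now fixed independently of the network, so the game's numbers come from a fixed finite set.

*Proof of Theorem 3.* Use $n$ splitters, with $s_n'$ as the output. The network has $O(n)$ nodes. Order Lemma 4's intervals from left to right. In the first, choose $f_0<f_1$ with one low and one high output. In each later interval, choose a fee whose output is opposite to the preceding one. Lemma 6 gives the result. ∎

*Proof of Theorem 4.* Take a 3-CNF formula with $n$ variables and $m=O(n^3)$ distinct clauses. Let $s_i^+$ and $s_i^-$ represent variable $i$ and its negation. Attach an OR gate for each clause, and combine these with a balanced tree of AND gates whose root is $g^*$.

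If the formula is satisfiable, Lemma 4 provides a fee in $[0,\check f]$ at which all true literals of a satisfying assignment are high. Every clause is then high, and so is the output.

If it is unsatisfiable, fix any $f\ge0$. For each variable, pick one of its literals that is low and declare it false. The resulting assignment violates some clause. That clause's literals are all low, so the output is low.

Lemma 6 turns these cases into the theorem's two alternatives. The game can be written down in polynomial time. It has $O(n+m)$ persistent states and $\check k=O(n+\log m)=O(n)$ types, which gives both claims. ∎

Profits in these games depend on the number of firms but not on their types, as ACY's assumptions allow. When $\kappa$ has a bounded density, this feature can be removed. Construct the games with $\eta/2$, and add $\zeta(k+x)$ to gross surplus. Profits now rise strictly with a firm's type. The planner's surplus changes by $O(\zeta\check k)$, and Proposition 1 bounds the change in $S(f)$ by $O(\Lambda\zeta\check k)$. Both theorems' conclusions therefore survive for a rational $\zeta>0$ with $O(\check k)$ digits.

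## 5 Conclusion

ACY's assumptions deliver an equilibrium that is continuous in profits and entry costs. They do not deliver a degree of stability that is uniform in the length of the technology ladder, nor, unless P = NP, an efficient method for choosing an entry fee. Our demand processes are built for the purpose, so the lower bounds do not suggest that ACY's own calculations are inaccurate. They show that any general guarantee for a coarse policy search, or for a fixed tolerance on residuals, must use restrictions beyond those that ensure uniqueness.

## References

Abbring, J. H., J. R. Campbell, J. Tilly, and N. Yang (2018): "Very Simple Markov-Perfect Industry Dynamics: Theory," *Econometrica*, 86, 721–735.

Abbring, J. H., J. R. Campbell, and N. Yang (2026): "Entry, Exit, and Technological Progress in Markov-Perfect Duopoly," arXiv:2610.28440.

Blevins, J. R., and Y. Jeong (2026): "Multiplicity and Uniqueness of Equilibria in Continuous-Time Dynamic Discrete Games," arXiv:2610.33660.

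Cabral, L. M. B. (1993): "Experience Advantages and Entry Dynamics," *Journal of Economic Theory*, 59, 403–416.

Dana, R.-A., and L. Montrucchio (1986): "Dynamic Complexity in Duopoly Games," *Journal of Economic Theory*, 40, 40–56.

Daskalakis, C., N. Golowich, and K. Zhang (2023): "The Complexity of Markov Equilibrium in Stochastic Games," *Conference on Learning Theory*; arXiv:2204.03991.

Doraszelski, U., and J. F. Escobar (2010): "A Theory of Regular Markov Perfect Equilibria in Dynamic Stochastic Games: Genericity, Stability, and Purification," *Theoretical Economics*, 5, 369–402.

Fudenberg, D., and J. Tirole (1985): "Preemption and Rent Equalization in the Adoption of New Technology," *Review of Economic Studies*, 52, 383–401.

Impagliazzo, R., and R. Paturi (2001): "On the Complexity of $k$-SAT," *Journal of Computer and System Sciences*, 62, 367–375.

Sugishita, N., and M. Carvalho (2025): "Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable," arXiv:2510.21126.

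Telgarsky, M. (2016): "Benefits of Depth in Neural Networks," *Conference on Learning Theory*.

## Appendix: Proofs of the Lemmas and Proposition 1

**Proof of Lemma 1.** *Part 1.* In $c_j'$ with $j\ge2$, every $v$ is at least $3>\kappa+\delta$. All firms survive, and a monopolist attracts entry. So $u(k,x,c_j')=v(k,\max\{x,1\},c_j')-1$. Substituting (1) gives the formula.

*Part 2.* In $c_n$, $v=1+M\mathbb 1\{x=0\}$. By (2),

$$u(k,0,c_n)=M\Pr[\kappa\ge1-\delta]=M(1+\chi(\delta))/2.$$

Duopolists' values of $u$ in $c_n$ do not depend on $\delta$, so neither do their values of $v$ in $c_{n-1}$. A duopolist who does not lead in $c_n$ has $u=\mathbb E(1-\kappa)^+\le\lambda$. A laggard in $c_{n-1}$ cannot lead in $c_n$, so it has $v\le\lambda<\kappa$ and exits. The claim follows from (2). The same reasoning gives $u(k,n,c_{n-1})=0$ for every $k$.

*Part 3.* If $k>l_j$, (3) gives $v\ge b_j\ge(1+p)/(2p)>1+\lambda$. If $k<l_j$ and $x\ge1$, it gives $v\le2w<1-\lambda$. The remaining laggards have $k=l_j$ and $x\ge j+2$.

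Such a laggard cannot lead in $c_{j+1}$. Its $u$ there is at most $2/p$, by (3) if $j<n-2$ and because $u(\cdot,n,c_{n-1})=0$ if $j=n-2$. Hence $R_j(l_j,x)\le(w/M)(2+2/p)$.

Write $H_i=u(i+1,i,c_i)$. The pivotal firm in $c_j$ can lead in $c_{j+1}$ only with the pair $(j+2,j+1)$. Conditional on reaching $c_{j+1}$, this pair has probability $r^2$ if $j\ge1$ and $r$ if $j=0$.

At fee zero, $H_{j+1}\ge\beta M/4$. For $j=n-2$, this follows from part 2. Otherwise it holds because the pivotal rival exits with probability $1/2$, leaving a monopoly worth at least $M$. So at fee zero, $R_j(l_j,j+1)\ge\beta^3r^2w/4=4\lambda$, and $pb_j\le1-4\lambda$. At every fee, therefore,

$$v(l_j,x,c_j)\le1-4\lambda+(w/M)(2+2/p)<1-\lambda.\qquad∎$$

**Proof of Lemma 2.** We prove three bounds in state $c_j$, by induction down from $j=n-1$ to $j=1$:

- every duopolist has $|\Delta u|\le Mq_j$;
- every duopolist who does not lead has $|\Delta u|\le q_j$;
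- $|\Delta H_j|\ge\beta Mq_j/4$.

Part 2 of Lemma 1 gives these for $j=n-1$. Suppose that they hold for $j+1$, where $j\ge0$. The pivotal firm's only leading position in $c_{j+1}$ is the one valued by $H_{j+1}$. By (3) and part 1 of Lemma 1,

$$|\Delta V_j|\ge\frac wM\big(\beta^2r^2|\Delta H_{j+1}|-q_{j+1}\big)\ge\Big(4\lambda-\frac wM\Big)q_{j+1}\ge2\lambda q_{j+1}.$$

This is the lemma's inequality. It remains to continue the induction when $j\ge1$.

Concavity gives $q_j\ge\chi(\lambda q_{j+1})\ge q_{j+1}$. Part 1 of Lemma 1 then gives $|\Delta v(k,x,c_j)|\le wq_{j+1}\le q_j$ for all $k$ and all $x\ge0$. By part 3, only the pivotal laggard changes its exit rule. So (2) gives $|\Delta u|\le q_j$ for every duopolist other than $(j+1,j)$. For that firm,

$$H_j=\Pr[\kappa<V_j]\,v(j+1,j,c_j)+\Pr[\kappa\ge V_j]\,v(j+1,0,c_j)-1.$$

The probabilities change by $q_j/2$, and by (3) the two values differ by an amount in $[M-1,M+1]$. Hence

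$$(M-3)q_j/2\le|\Delta H_j|\le(M+3)q_j/2.$$

For $M\ge6$, all three bounds follow. ∎

**Proof of Proposition 1.** A constant fee does not change $\omega$. By Theorem 1, the two games' values differ by at most $\Lambda\delta$.

Run the games with common exogenous states, type innovations, and private uniform draws. A firm tied at type $k$ with draw $U$ can implement its mixed strategy by surviving exactly when

$$\kappa<\max\{v(k,k,c),\ (1-U)v(k,0,c)+Uv(k,k,c)\}.$$

Given a common market structure, a period's outcome is thus determined by a bounded number of comparisons of $\kappa$ or $\kappa+\varphi^\varsigma$ with cutoffs. The cutoffs do not depend on the current shock and differ across games by at most $(\Lambda+1)\delta$. The histories therefore separate by period $t$ with probability $O((t+1)\rho\Lambda\delta)$.

Before they separate, per-period surpluses differ by at most $2\delta$. Per-period surplus is always at most $2\check\pi+2\check v$ in absolute value, because no firm spends more than $\check v$ in a period. Discounting and summing gives the bound. ∎

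**Proof of Lemma 3.** Choose a rational $\tau>0$ with $\sigma(\tau)>1/2$. Since $t\sigma(t)\to0$, there is an integer $L\ge2$ with $\sigma(\tau Q)<1/(4Q)$ for all $Q\ge L$.

Suppose that a quantity is at most $a'$ in one case and at least $Qa'$ in another, where $Q\ge L$. Feed it to a node with weight $\tau/a'$. For small $\varepsilon$, that node's signal is at least $1/2$ in the first case and at most $1/(4Q)$ in the second. The cases have traded places, and the ratio separating them is now $2Q$.

Start with $a'=a$ and $Q=L$, and repeat this an odd number of times, until the lower level is at most $\xi$. ∎

**Proof of Lemma 4.** If a splitter's input satisfies $s\ge a_3$, then $s^+$ is low. If $s\le a_3$, then $s^-$ is low. This proves part 1.

Say that a signal *sweeps* a compact interval of fees if its image contains $[a_1,a_5]$. The source sweeps $[0,\check f]$. If $s$ sweeps an interval, continuity provides compact subintervals $I^+$ and $I^-$ with $s(I^+)=[a_1,a_2]$ and $s(I^-)=[a_4,a_5]$. These are disjoint. The signal $s^+$ is high on $I^+$, and $s^-$ is high on $I^-$.

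The signal $s'$ is high when $s\in\{a_1,a_5\}$ and low when $s\in\{a_2,a_4\}$. So it takes a high and a low value on each subinterval and sweeps both. Induction over the splitters proves part 2. ∎

**Proof of Lemma 5.** The signals are continuous in $f$ by Theorem 1 and the continuity of $\bar F$.

From $g$, $\hat g$, $e_1$, or $e_2$, a firm earns a profit at most once. It earns at most $M$ in $d$, or at most $M$ in expectation after reaching $e_2$. All values in these states are therefore at most $M$. It follows that $v(\ell,g)\le W$ for every duopolist and that

$$\beta M/2\le v(\infty,g)\le\beta M/2+W.$$

Equation (2) now gives (5).

*Nodes other than the source.* A lead rises by at most one per period, and does so with probability $r$. By (1), (2), and (5),

$$u(\ell,\hat g)\le W\ \text{ for }\ell<0,\qquad-2\mu\le u(0,\hat g)-\beta^2rMs_g/2\le W.$$

Applying (1) once more gives, for $g\ne g_0$,

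$$\Big|v(-1,g)-\theta\sum_iw_{gi}s_i\Big|\le\frac{W(W+2\mu)}M.$$

Since $\bar F$ is uniformly continuous, the signals form an $\varepsilon$-solution for large $M$.

*The source at $f=0$.* In $e_3$, a duopolist has $v=\beta b$ and a monopolist has $v=\beta M/\gamma$. In every case of (2), $\Pr[I=0]\le\bar F(\beta b-1)$. So every $u$ in $e_3$ is at most $b+\bar F(\beta b-1)M/\gamma$. By (4), for $M\ge2w_0$,

$$v(-1,g_0)\le\frac{w_0\gamma b}M+w_0\bar F(\beta b-1)\le\kappa_0.$$

Thus $s_{g_0}(0)\ge1/2$.

*The source at $f=\check f$.* No firm enters in $e_3$, so $v(\infty,e_2)\ge\beta^2M-\mu$. A laggard in $e_2$ cannot lead in $e_3$. It has $v\le\gamma b\le\kappa_0$ and exits with probability at least $1/2$. Successively,

$$u(1,e_2)\ge\beta^2M/2-2\mu,\qquad u(0,e_1)\ge\beta^3rM/2-3\mu,\qquad v(-1,g_0)\ge\beta^4r^2w_0/4,$$

where the last inequality holds for large $M$. By (4), $s_{g_0}(\check f)\le a_1$. ∎

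**Proof of Lemma 6.** Here $O(1)$ and $o(1)$ refer to $P\to\infty$, uniformly over networks and the fees considered. Expected gross surplus outside the states $d_j$ is at most $2M$. Expected discounted continuation costs are at most $2\mu/(1-\beta)$. Resource costs of entry in $o_j'$ and $e_3$ total at most 4. All of these are $O(1)$.

Starting from $o_j$, expected discounted gross surplus is at most $A_j+O(1)$. The planner obtains $A_j-O(1)$ by entering one firm in $o_j'$. Hence $S^*\to\infty$. Let $S_j(f)$ be equilibrium surplus from an empty market in $o_j$. Because the probability of $o_j$ is proportional to $1/A_j$,

$$\frac{S(f)}{S^*}=\frac{1+o(1)}J\sum_{j=1}^J\frac{S_j(f)}{A_j}.\tag{6}$$

In $o_j'$, every duopolist has $v\le w^*$, and a monopolist has $v\in[A_j/\beta,\,A_j/\beta+w^*]$. Also, an empty market gains a surviving firm whenever $v(1,0,c)$ exceeds the sum of $\kappa$, the resource cost of entry, and the fee. This is because both entrants face the same cost: if the second would enter, so does the first, and both survive.

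*Part 1.* By (5),

$$v(1,1,o_j')\ge\beta r\frac{w^*}M\Big(\frac{\beta M}4-\mu\Big)\ge\frac{\beta^2rw^*}8.$$

By the choice of $w^*$, a type 1 incumbent in $o_j'$ attracts entry with probability at least $1/2$. An entrant in $o_j$ still has type 1 in $o_j'$ with probability $1-p$, so

$$v(1,0,o_j)\le\frac{1+p}2A_j+O(1).$$

Among duopolists in $o_j'$, only a leader can have $u>w^*$. So $v(1,1,o_j)\le rA_j+O(1)$. For large $P$, both values are below $(1-2\nu)A_j$, and no firm enters in $o_j$.

In $o_j'$, a firm then enters and survives whenever $\kappa+1+\check f<A_j/\beta$. This has probability $1-o(1)$. Gross surplus in $d_j$ is $P_j$ with either one or two firms. Thus $S_j(f)\ge(1-o(1))A_j$ for every $j$, and (6) gives the claim.

*Part 2.* By (5), for $k\in\{1,2\}$,

$$v(1,k,o_j')\le w^*\xi+w^*W/M\le1.$$

So a sole entrant in $o_j$ attracts no rival in $o_j'$, and $v(1,0,o_j)\ge A_j-\mu$.

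If $f\le\nu A_j/2$, a firm enters in $o_j$ whenever $\kappa<\nu A_j/2-\mu$. This has probability $1-o(1)$ and uses resources worth at least $(1-2\nu)A_j$. Thus $S_j(f)\le(2\nu+o(1))A_j$.

If $f\ge2A_j/\beta$, the fee exceeds every value in $o_j$ and $o_j'$. No firm serves $d_j$, and $S_j(f)\le O(1)$.

By the choice of $\Gamma$, the intervals $(\nu A_j/2,\,2A_j/\beta)$ are disjoint. So at most one $j$ falls under neither case, and it has $S_j(f)\le(1+o(1))A_j$. By (6), for large $P$,

$$S(f)/S^*\le2\nu+1/J+o(1)\le\eta.\qquad∎$$
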